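# Bridge Matching for Maximum Entropy Density Control of Discrete-Time Linear Systems: The Exact Limit and a Sharp Reachability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Markovian fitting (IMF), or iterated bridge matching, lowers the cost of a density control policy while keeping the density constraints satisfied. This paper determines what the exact iteration computes for a discrete-time linear system that may be underactuated and non-invertible. We assume that the constrained outputs are reachable, that the cost is coercive with quadratic growth, and that the prescribed densities have finite variance and entropy. We first show that IMF conserves the distributions of explicit linear statistics, and that from every finite-cost start it converges to the best policy having those distributions. Next, we show that IMF is optimal from every such start if and only if the system satisfies a rank condition. For two end-point constraints and an invertible time-invariant system, the horizon must be at least twice the reachability index. Finally, for quadratic cost and invertible dynamics violating this condition, the independent start fails for almost all Gaussian end points, and the loss can be arbitrarily large.

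## I. Introduction

Density control seeks a feedback policy that carries the distribution of the state to a prescribed target at least cost. In maximum entropy (MaxEnt) density control, the cost also rewards the entropy of the policy. Ito and Kashima [1] solved this problem in closed form for discrete-time linear systems with quadratic cost and Gaussian end points. Their analysis uses an unusual hypothesis [1, Assumption 2]: the system must be reachable both before and after some intermediate time. They introduce it to handle a technical difficulty that is absent in continuous time. An optimal policy exists under ordinary reachability.

For general densities and costs, no closed form is available. The problem is then a Schrödinger bridge (SB) problem, which [2] solves on a grid. A widely used grid-free method for SBs is iterative Markovian fitting (IMF) [3], [4]. In control terms, IMF connects sampled pairs of end points by optimal random trajectories, called bridges. It then fits a current state feedback policy to these trajectories and runs the policy to obtain new pairs. Every exact iterate is feasible, and the cost never increases.

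IMF rests on the fact that a feasible Markov process with the right bridges is optimal. The classical proofs of this fact use positive transition densities [5], [6], which an underactuated discrete-time system does not have. We show that the fact can then fail, and that the hypothesis of [1] is exactly the condition under which it holds.

*Contributions:* We allow singular state matrices, nonconvex costs of quadratic growth, and density constraints on outputs at intermediate times. Under Assumption 1 below, we prove the following for the exact iteration.

1) IMF conserves the distributions of explicit linear statistics, and these are the only obstruction to optimality. From every finite-cost start, it converges in cost and in Kullback–Leibler (KL) divergence to the unique best policy with the conserved distributions (Theorem 1).

2) We give a necessary and sufficient condition for the limit to be optimal from every start (Theorem 2). It does not involve the cost, the regularization parameter, or the densities. In the setting of [1], it is [1, Assumption 2].

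3) In the Gaussian setting of [1], when the condition fails, IMF started from independent end points is suboptimal for almost all covariances. Its loss can be arbitrarily large (Theorem 3).

*Related work:* Discrete-time IMF was introduced for Brownian references in [7]. For finite state spaces and an everywhere positive reference, convergence was proved in [8] and a geometric rate in [9]. The work [10] obtained geometric rates for nondegenerate diffusions with strongly or weakly log-concave marginals and a sufficiently long horizon. Bridge matching has also been developed for state costs [11], for continuous-time linear control systems [12], and for second-order dynamics with several marginals [13]. To our knowledge, its limit for underactuated discrete-time systems has not been identified.

The cost identity for the fitting step appears in [2, Proposition 3]. Our comparison of weighted entropies follows the perturbation argument of Holley and Stroock [14]. The splitting of trajectories into past and future is standard in realization theory [15].

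*Organization:* Section II formulates the problem and finds the conserved statistics. Section III identifies the limit, and Section IV characterizes its optimality. Section V estimates the loss in the Gaussian case. Section VI gives an example, and Section VII concludes.

*Notation:* We write $[\![k,l]\!]=\{k,\dots,l\}$. Differential entropy is $\mathcal H$, the KL divergence is $D$, and conditional mutual information is $I(\cdot\,;\cdot\mid\cdot)$. For a density $P$ and a linear statistic $v$, $P_v$ is the density of $v$ on its range. On a zero-dimensional space, probability densities equal $1$ and integration is evaluation. For $s,t\ge0$, let
$$\phi(s,t):=s\log(s/t)-s+t,$$
with $\phi(0,t)=t$ and $\phi(s,0)=\infty$ for $s>0$. This function is nonnegative and homogeneous of degree one. The letter $c$ denotes positive constants that depend only on the system, the outputs, the cost, and $\varepsilon$. Its value may change at each occurrence.

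## II. Problem Formulation and Preliminary Analysis

Fix times $0=k_0<k_1<\dots<k_L=N$ and outputs $y_0:=x_0$ and $y_i:=C_ix_{k_i}$ for $i\ge1$.

**Problem 1 (MaxEnt density control problem).** Find a policy $\{\pi_k\}$ that minimizes
$$J:=\mathbb E\Big[\sum_{k=0}^{N-1}\big(\ell_k(x_k,u_k)-\varepsilon\mathcal H(\pi_k(\cdot|h_k))\big)\Big]$$
subject to
$$x_{k+1}=A_kx_k+B_ku_k,\qquad u_k\sim\pi_k(\cdot|h_k),\qquad y_i\sim\mu_i\quad(i\in[\![0,L]\!]).$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $h_k:=(x_0,u_0,\dots,u_{k-1})$, and $\varepsilon>0$. ◇

We call $L=1$, $C_1=I$ the *end-point case*. A trajectory is a vector $\omega=(x_0,u_0,\dots,u_{N-1})$ in $\Omega:=\mathbb R^{n+Nm}$. We put $z_k:=(x_k,u_k)$, $y:=(y_0,\dots,y_L)$, and $\ell(\omega):=\sum_k\ell_k(z_k)$. The following is assumed throughout.

**Assumption 1.**

(i) The linear map $\omega\mapsto y$ is onto.

(ii) The $\ell_k$ are Borel, and for some $c_1,c_2>0$,
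$$|\ell_k(z)|\le c_2(1+\|z\|^2),\qquad \ell(\omega)\ge c_1\|\omega\|^2-c_2(1+\|y\|^2).$$

(iii) Each $\mu_i$ has a density with finite second moment and finite entropy. ◇

In the end-point case, (i) is reachability over the horizon. The quadratic costs of [1] satisfy (ii).

We identify a policy with the density $P$ of $\omega$. Let $\mathcal P$ be the set of feasible densities with finite second moment and finite entropy.

After dividing the cost by $\varepsilon$, we take $\varepsilon=1$. Adding $c_2\|y\|^2$ and a constant to $\ell$ keeps its stagewise form and shifts $J$ by a constant on $\mathcal P$. We may therefore assume that $G:=e^{-\ell}$ is a probability density with
$$e^{-c(1+\|\omega\|^2)}\le G(\omega)\le c\,e^{-c_1\|\omega\|^2}.\tag{1}$$
For each of the finitely many linear statistics $v$ used below, integration gives
$$e^{-c(1+\|v\|^2)}\le G_v(v)\le c.\tag{2}$$
By the chain rule for entropy, $J(P)=D(P\|G)+\mathcal H(\mu_0)$. By (1) and the Gibbs variational inequality, a feasible law belongs to $\mathcal P$ if and only if $D(P\|G)<\infty$.

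IMF uses two operations.

- *Bridging:* $\mathsf RP:=(P_y/G_y)\,G$ keeps the law of $y$ and redraws the trajectory from the bridge $G(\cdot|y)$.
- *Fitting:* $\mathsf MP$ is generated from $\mu_0$ by the current state feedback policy $P(u_k|x_k)$.

We call $P\in\mathcal P$ a *bridge mixture* if $P=\mathsf RP$, that is, if $P=f(y)G$. Every coupling of the $\mu_i$ with finite entropy defines one. Starting from a bridge mixture $P^0$, IMF is the iteration
$$P^{j+1}:=\mathsf R\mathsf MP^j.\tag{3}$$
The *independent start* is given by $P^0_y=\mu_0\otimes\dots\otimes\mu_L$.

**Proposition 1.** Let $P\in\mathcal P$. Then $\mathsf MP,\mathsf RP\in\mathcal P$, the operation $\mathsf M$ preserves the law of each $z_k$, and $J(\mathsf RP)\le J(P)$. Moreover, for every $k\in[\![0,N-1]\!]$,
$$J(P)-J(\mathsf MP)=\sum_{l=0}^{N-1}I_P(u_l;h_l\mid x_l)\ge I_P(h_k;u_k,\dots,u_{N-1}\mid x_k).\tag{4}$$
◇

*Proof.* The laws of $z_k$ are preserved by induction on $k$. Data processing gives $D(\mathsf RP\|G)=D(P_y\|G_y)\le D(P\|G)$.

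Since $\ell$ is stagewise, $G(u_l|h_l)=G(u_l|x_l)$. The chain rule then gives
$$D(P\|G)=D(\mu_0\|G_{x_0})+\sum_l\mathbb E\,D\big(P(u_l|x_l)\,\|\,G(u_l|x_l)\big)+\sum_lI_P(u_l;h_l\mid x_l).$$
The first two terms add up to $D(\mathsf MP\|G)$.

Finally, the right-hand side of (4) equals $\sum_{l\ge k}I_P(h_k;u_l\mid x_k,u_k,\dots,u_{l-1})$. Its $l$th term is at most $I_P(u_l;h_l\mid x_l)$, because the conditioning variables determine $x_l$ and are determined by $h_l$. ∎

To find the conserved statistics, define for $k\in[\![0,N]\!]$
$$\Omega_k^-:=\{\omega:x_k=0,\ u_l=0\ \ \forall l\ge k\},\qquad \Omega_k^+:=\{\omega:x_0=0,\ u_l=0\ \ \forall l<k\}.$$
These are the trajectories at rest after time $k$ and before time $k$, respectively. Let $\mathcal Y_k^\pm:=y(\Omega_k^\pm)$.

The spaces $\mathcal Y_k^-$ increase from $\mathcal Y_0^-=0$, and the spaces $\mathcal Y_k^+$ decrease to $\mathcal Y_N^+=0$. Also $\mathcal Y_k^-\cap\mathcal Y_k^+=0$, since their elements are supported on outputs before and after time $k$, respectively. Define
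$$s_k:=y\ \bmod\ (\mathcal Y_k^-\oplus\mathcal Y_{k+1}^+),\qquad k\in[\![0,N-1]\!].\tag{5}$$

**Proposition 2.** Both $\mathsf M$ and $\mathsf R$ preserve the law of each $s_k$. ◇

*Proof.* Cutting the input sequence at time $k$ shows that
$$\ker x_k=\Omega_k^-\oplus\Omega_k^+,\qquad \ker z_k=\Omega_k^-\oplus\Omega_{k+1}^+.\tag{6}$$
Thus $s_k$ vanishes on $\ker z_k$, so it is a function of $z_k$. It is also a function of $y$. ∎

The *class* of $P^0$ is the set of $P\in\mathcal P$ under which every $s_k$ has the same law as under $P^0$.

We use the following result of Csiszár [16, Theorems 2.1, 2.2]. Suppose that a convex set of laws is closed in total variation and contains a law with $D(P\|G)<\infty$. Then $D(\cdot\|G)$ has a unique minimizer $\widehat P$ on the set, and $D(P\|G)\ge D(P\|\widehat P)+D(\widehat P\|G)$ for every $P$ in it.

Hence $J$ has a unique minimizer $P^*$ on $\mathcal P$ and a unique minimizer $P^\infty$ on the class of $P^0$. On these two sets, respectively,
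$$D(P\|P^*)\le J(P)-J(P^*),\qquad D(P\|P^\infty)\le J(P)-J(P^\infty).\tag{7}$$
By uniqueness and Propositions 1 and 2, both minimizers are fixed by $\mathsf M$ and $\mathsf R$.

## III. Limit of the Iteration

This section proves that $P^j$ converges to $P^\infty$. We first show that the gain of a fitting step controls certain conditional dependences among the outputs (Proposition 3). We then show that these dependences control the remaining cost, up to a tail term (Proposition 4). Lastly, we bound the tail term uniformly in $j$ (Proposition 5).

Two chains of subspaces always admit a common adapted basis. We may thus choose a basis of the output space such that every $\mathcal Y_k^\pm$ is spanned by basis vectors. Let $\xi$ be the coordinate vector of $y$, scaled so that $\|\xi\|_\infty\le\max_i\|y_i\|$. Densities of $y$ are taken in these coordinates. We group the coordinates as follows.

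- $\xi_k^-$ and $\xi_k^+$ are the coordinates along $\mathcal Y_k^-$ and $\mathcal Y_k^+$.
- $\theta_k$ consists of all the other coordinates.
- $\beta_k$ consists of the coordinates in $\xi_k^+$ that are not in $\xi_{k+1}^+$.

Then $s_k=(\theta_k,\beta_k)$. The list $s_0,\beta_1,\dots,\beta_{N-1}$ contains each coordinate once, and the coordinates preceding $\beta_k$ in it are exactly $(\xi_k^-,\theta_k)$.

Let $\delta(r):=\sum_i\mu_i(\|y_i\|>r)$. Fix $r\ge1$ with $\delta(r)\le1/2$, and put $K:=\{\|\xi\|_\infty\le r\}$. Every feasible law gives $K^{\mathsf c}$ probability at most $\delta(r)$.

For a bridge mixture $P=f(y)G$, set $g:=f\mathbf 1_K$ and $M:=\int g\,d\xi$. By (2), $1/c\le M\le e^{cr^2}$. Define
$$\mathcal I_r(P):=M\sum_{k=1}^{N-1}I_{g/M}(\xi_k^-;\beta_k\mid\theta_k).$$
The next three propositions are proved in Appendices B–D.

**Proposition 3.** Every bridge mixture $P$ satisfies
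$$\mathcal I_r(P)\le e^{cr^2}\big(J(P)-J(\mathsf MP)\big).$$
◇

**Proposition 4.** Every bridge mixture $P=fG$ in the class of $P^0$ satisfies
$$J(P)-J(P^\infty)\le c\,\mathcal I_r(P)+e^{-r^2}+\mathbb E_P\big[\mathbf 1_{K^{\mathsf c}}(\log f+c\|y\|^2)\big].$$
If $\delta(r)=0$, the last two terms can be omitted. ◇

**Proposition 5.** Write $P^j=f^jG$. There is a function $\Psi$, independent of $j$ and with $\Psi(\delta)\to0$ as $\delta\searrow0$, such that
$$\mathbb E_{P^j}[\mathbf 1_E\log f^j]\le c\Psi(\delta),\qquad \mathbb E_{P^j}[\mathbf 1_E\|y\|^2]\le\Psi(\delta)$$
for all $j\ge1$, $\delta\in(0,1]$, and events $E$ with $P^j(E)\le\delta$. If $P^0_y$ is bounded by a multiple of a Gaussian density, then $\Psi(\delta)=O(\delta\log(e/\delta))$. ◇

Together, they yield our first main result.

**Theorem 1.** Suppose that Assumption 1 holds, and let $P^0$ be any bridge mixture. Let $P^\infty$ be the unique minimizer of $J$ among the feasible laws that give each $s_k$ the same distribution as $P^0$. Then $\Delta_j:=J(P^j)-J(P^\infty)$ decreases to zero, and
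$$D(P^j\|P^\infty)\le\Delta_j,\qquad D(\mathsf MP^j\|P^\infty)\le\Delta_j.$$
In addition, the following hold.

(i) If every $\mu_i$ is supported in the centered ball of radius $r\ge1$, then $\Delta_j\le(1-e^{-cr^2})^j\Delta_0$.

(ii) If $P^0_y$ is bounded by a multiple of a Gaussian density, then $\Delta_j=O(j^{-b})$ for some $b>0$. ◇

*Proof.* By Propositions 1 and 2, $P^j$ and $\mathsf MP^j$ stay in the class of $P^0$, and $J(P^{j+1})\le J(\mathsf MP^j)\le J(P^j)$. The divergence bounds follow from (7).

For $j\ge1$ and $\delta(r)>0$, Propositions 3–5 give
$$\Delta_j\le e^{cr^2}(\Delta_j-\Delta_{j+1})+T(r),\qquad T(r):=e^{-r^2}+c\Psi(\delta(r)).$$
If $\delta(r)=0$, the same inequality holds with $T(r)=0$ for all $j\ge0$, which proves (i). In general, iterating it gives
$$\Delta_j\le(1-e^{-cr^2})^{j-1}\Delta_1+T(r).\tag{8}$$
Letting $j\to\infty$ and then $r\to\infty$ shows that $\Delta_j\to0$.

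Under the hypothesis of (ii), $T(r)=O(e^{-ar^2})$ for some $a>0$. Choosing $r$ in (8) so that $e^{cr^2}=\sqrt j$ proves (ii). ∎

By Theorem 1, each class contains exactly one law fixed by both $\mathsf M$ and $\mathsf R$. The classes therefore parametrize all laws in $\mathcal P$ that come from current state feedback and have the optimal bridges.

**Remark 1.** Since the cost need not be quadratic, the results also cover the nonlinear systems
$$x_{k+1}=A_kx_k+B_k(u_k+\psi_k(x_k))$$
with Borel $\psi_k$ of linear growth. Taking $u_k+\psi_k(x_k)$ as the input preserves the policy entropy and Assumption 1(ii). ◇

## IV. Necessary and Sufficient Condition for Optimality

We now decide when the conserved distributions impose nothing beyond the constraints of Problem 1.

**Theorem 2.** Suppose that Assumption 1 holds. The following are equivalent.

(a) For every $k\in[\![0,N-1]\!]$, the statistic $s_k$ is a function of a single output. That is, $\mathcal Y_k^-\oplus\mathcal Y_{k+1}^+\supseteq\{y:y_i=0\}$ for some $i=i(k)$.

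(b) $J(P^j)\to J(P^*)$ for every initial bridge mixture.

(c) $P^*$ is the only $P\in\mathcal P$ with $\mathsf MP=\mathsf RP=P$.

If (a) fails, there is a continuum of such fixed points. The starts from which IMF reaches $P^*$ then form a closed nowhere dense subset of the bridge mixtures, in total variation. ◇

*Proof.* Under (a), the $\mu_i$ determine the laws of all $s_k$. Hence $\mathcal P$ is a single class, and Theorem 1 gives (b). A fixed point generates a constant sequence, so (b) implies (c).

Suppose that (a) fails at $k$. Then some linear functional of $s_k$ has the form $\lambda=\sum_ip_i^\top y_i$ with two nonzero coefficients, say $p_a$ and $p_b$. For $i=a,b$, let $\chi_i$ be the sign of the difference between $p_i^\top y_i$ and a median of it. Since $\mu_i$ has a density, $\mathbb E\chi_i=0$ and $d_i:=\mathbb E[\chi_i\,p_i^\top y_i]>0$.

For $|t|<1$, the density $(1+t\chi_a\chi_b)\prod_i\mu_i$ is a coupling with finite entropy. Under it, the variance of $\lambda$ is affine in $t$ with slope $2d_ad_b>0$. These couplings therefore belong to distinct classes. Each class contains a fixed point, so there is a continuum of them and (c) fails.

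By Theorem 1, the successful starts are the bridge mixtures in the class of $P^*$, and this set is closed. If $P$ is in it and a bridge mixture $P'$ is not, then $(1-t)P+tP'$ is outside it for all $t\in(0,1]$. Its interior is thus empty. ∎

In the end-point case, let $\mathcal C_k$ be the space of initial states that can be driven to $x_k=0$. Let $\mathcal R_k$ be the space of terminal states reachable from $x_k=0$.

**Corollary 1.** In the end-point case under Assumption 1, IMF is optimal from every start if and only if
$$\mathcal C_{k_{\rm r}}=\mathcal R_{k_{\rm r}}=\mathbb R^n\quad\text{for some }k_{\rm r}.\tag{9}$$
For a time-invariant system, let $\kappa$ be the least $k$ such that $[B\ AB\ \cdots\ A^{k-1}B]$ has rank $n$. Let $\kappa_0$ be the least $k$ such that the range of this matrix contains that of $A^k$. Then (9) means $N\ge\kappa_0+\kappa$. If $A$ is invertible, it means $N\ge2\kappa$. ◇

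*Proof.* Here $\mathcal Y_k^-=\mathcal C_k\times0$ and $\mathcal Y_k^+=0\times\mathcal R_k$. So (a) says that, for each $k$, at least one of $\mathcal C_k$ and $\mathcal R_{k+1}$ is $\mathbb R^n$. This follows from (9) by monotonicity.

Conversely, let $k_{\rm r}$ be the first index with $\mathcal C_{k_{\rm r}}=\mathbb R^n$. It lies in $[\![1,N]\!]$ by reachability, and (a) at $k=k_{\rm r}-1$ gives (9).

In the time-invariant case, $\mathcal C_k$ is full exactly when $k\ge\kappa_0$, and $\mathcal R_k$ is full exactly when $N-k\ge\kappa$. If $A$ is invertible, then $\kappa_0=\kappa$. ∎

The spaces $\mathcal C_k$ and $\mathcal R_k$ are unchanged by linear state feedback. Under the invertibility hypothesis [1, Assumption 1], they are full exactly when the reachability Gramians of [1] over $[\![0,k]\!]$ and $[\![k,N]\!]$, respectively, are invertible. Hence (9) is precisely [1, Assumption 2].

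Next we treat position constraints for higher-order dynamics, a discrete-time counterpart of the setting of [13].

**Corollary 2.** Let $u_k$ be the $\kappa$th forward difference of a position $q_k\in\mathbb R^m$, with state $x_k=(q_k,\dots,q_{k+\kappa-1})$. Let $y_i=q_{k_i}$ for $i\ge1$, with $k_1\ge\kappa$. Under Assumption 1, IMF is optimal from every start if and only if
$$k_1\ge2\kappa\qquad\text{and}\qquad k_{i+1}-k_i\ge\kappa+1\quad(1\le i<L).$$
◇

*Proof.* The positions are linear coordinates on $\Omega$, and $z_k$ is equivalent to the window $(q_k,\dots,q_{k+\kappa})$. Thus $s_k$ consists of the constrained positions in this window. Condition (a) says that no window meets two outputs. Since $y_0=(q_0,\dots,q_{\kappa-1})$, this gives the stated inequalities. ∎

**Remark 2.** Adding memory to the fitted policy raises the threshold. Suppose that it may use $(x_{k-d},u_{k-d},\dots,u_{k-1})$, truncated at time $0$. We can take this vector as the state, since Theorems 1 and 2 never use that the state dimension is constant. This replaces $\mathcal C_k$ by $\mathcal C_{\max(k-d,0)}$, and the time-invariant condition becomes $N\ge\kappa_0+\kappa+d$. ◇

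**Remark 3.** Proposition 2 applies to any scheme whose steps preserve either the law of $y$ or the laws of all $z_k$. Changing the bridges, making them deterministic, or averaging iterates therefore does not remove the obstruction. ◇

## V. Loss for Quadratic Cost and Gaussian End Points

We return to the setting of [1], which is the end-point case with $\mu_0=\mathcal N(0,\bar\Sigma_0)$, $\mu_1=\mathcal N(0,\bar\Sigma_N)$, and
$$\ell_k(x,u)=\tfrac12x^\top Q_kx+x^\top S_ku+\tfrac12u^\top R_ku.$$
Here $R_k\succ0$, $Q_k-S_kR_k^{-1}S_k^\top\succeq0$, and $\bar A_k:=A_k-B_kR_k^{-1}S_k^\top$ is invertible. In this section and the next, $J$ refers to this original cost. The normalization in Section II does not affect differences of costs.

**Theorem 3.** In this setting, suppose that the system is reachable over the horizon but (9) fails. Then the following hold for the independent start.

(i) There are covariances $\bar\Sigma_0,\bar\Sigma_N\succ0$ of norm $O(\sigma^2)$ and a constant $c_0>0$ such that, for all large $\sigma$,
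$$J(P^j)-J(P^*)\ge c_0\sigma^2\qquad\text{for all }j.$$
If $Q_k\equiv0$ and $S_k\equiv0$, then $J(P^*)$ is independent of $\sigma$.

(ii) For Lebesgue-almost every pair of positive definite covariances, $P^\infty\ne P^*$. ◇

*Proof.* By the proof of Corollary 1, there are an index $k$ and nonzero vectors $p_0\perp\mathcal C_k$ and $p_1\perp\mathcal R_{k+1}$. The pair $(p_0^\top x_0,\,p_1^\top x_N)$ is a function of $s_k$. Its entries therefore remain independent under every $P^j$ and under $P^\infty$.

(i) By [1, Proposition 1], the MaxEnt problem without a terminal cost or constraint is solved by the linear quadratic feedback plus independent nondegenerate Gaussian input noise. Neither depends on $\mu_0$. If $\Pi_k\succeq0$ is the Riccati solution, the closed loop satisfies $x_N=\Phi x_0+w$. Here $\Phi$ is the product of the invertible matrices $(I+B_kR_k^{-1}B_k^\top\Pi_{k+1})^{-1}\bar A_k$, and $w\sim\mathcal N(0,W)$ with $W\succ0$ by reachability.

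Choose $v$ such that both entries of $a:=(p_0^\top v,\ p_1^\top\Phi v)^\top$ are nonzero, and set
$$\bar\Sigma_0:=I+\sigma^2vv^\top,\qquad\bar\Sigma_N:=\Phi\bar\Sigma_0\Phi^\top+W.$$
The unconstrained optimum is then feasible, so it is $P^*$.

Under $P^*$, the pair has covariance $V+\sigma^2aa^\top$ for a fixed $V\succ0$. The determinant has order $\sigma^2$, while the product of the diagonal entries has order $\sigma^4$. Hence the correlation coefficient $\rho$ satisfies $1-\rho^2=\Theta(\sigma^{-2})$. By (7) and data processing,
$$J(P^j)-J(P^*)\ge\frac{\rho^2}{1-\rho^2}+\frac12\log(1-\rho^2),\tag{10}$$
and the right-hand side has order $\sigma^2$. If $Q_k\equiv0$ and $S_k\equiv0$, then $\Pi_k\equiv0$. The optimal input is then pure noise, and its cost does not depend on $\sigma$.

(ii) Since $G_y$ is Gaussian, the optimal end-point law is Gaussian. Its cross-covariance $\Gamma$ maximizes a linear function of $\Gamma$ plus
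$$\tfrac12\log\det\begin{bmatrix}\bar\Sigma_0&\Gamma\\ \Gamma^\top&\bar\Sigma_N\end{bmatrix}.$$
The maximum is interior and the Hessian is negative definite. By the implicit function theorem, $p_0^\top\Gamma p_1$ is real analytic on the connected set of positive definite pairs. It is nonzero at the pairs in (i), so it is nonzero almost everywhere. Under $P^\infty$, the same covariance is zero. ∎

## VI. Example

Consider the double integrator
$$q_{k+1}=q_k+v_k,\qquad v_{k+1}=v_k+u_k,\qquad\ell_k=u_k^2/2,\qquad\varepsilon=1.$$
It is reachable in two steps, and we take $N=3$. Let $q_0\sim\mathcal N(0,\sigma^2)$ and $v_0\sim\mathcal N(0,1)$ be independent. Let the target be the law of $x_3$ under independent standard Gaussian inputs. These inputs are optimal, and their expected energy is $3/2$.

The pair $(q_0+v_0,\ q_3)$ is a function of the end points. It also equals $(q_1,\ q_1+2v_1+u_1)$, which is a function of $z_1$. From the independent start, its entries stay independent forever.

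Under the optimal policy, the entries have variances $\sigma^2+1$ and $\sigma^2+14$ and covariance $\sigma^2+3$. Thus (10) gives
$$J(P^j)-J(P^*)\ge\frac{(\sigma^2+3)^2}{9\sigma^2+5}+\frac12\log\frac{9\sigma^2+5}{(\sigma^2+1)(\sigma^2+14)}.$$
For $\sigma=30$, the loss exceeds $98$ at every iteration. Yet all iterates meet the target exactly and converge to a current state feedback policy with the optimal bridges. For $N\ge4$, Corollary 1 guarantees convergence to the optimum.

## VII. Conclusion

For linear systems satisfying Assumption 1, we identified the limit of exact IMF from every finite-cost start and characterized when it is optimal. In the end-point case, the condition is the two-sided reachability that appeared in [1] as a technical hypothesis.

The constants in our rates can be large, and we have not treated errors in sampling or fitting. Input constraints and general nonlinear dynamics also remain open, since our proof uses the linear structure of the set of trajectories.

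## Appendix A: A Lemma on Coordinates

**Lemma 1.** Let $k\in[\![0,N-1]\!]$.

(i) There is a linear statistic $\zeta$ such that $\omega\mapsto(\xi,\zeta)$ is onto and $x_k$ is in linear bijection with $(\theta_k,\zeta)$. Moreover,
$$G_{\xi,\zeta}=G^-(\xi_k^-,\theta_k,\zeta)\,G^+(\xi_k^+,\theta_k,\zeta)$$
for positive functions $G^\pm$.

(ii) There is a linear statistic $\zeta'$ such that $\omega\mapsto(\xi,\zeta')$ is onto and $z_k$ is in linear bijection with $(s_k,\zeta')$. ◇

*Proof.* Put $W^\pm:=\Omega_k^\pm\cap\ker y$. Choose complements so that
$$\Omega_k^\pm=E^\pm\oplus W^\pm,\qquad\ker y=Z\oplus W^-\oplus W^+.$$
By Assumption 1(i), there is a subspace $T$ that $y$ maps isomorphically onto the span of the basis vectors belonging to $\theta_k$. Then $y$ maps $T\oplus E^-\oplus E^+$ isomorphically onto the output space. Hence
$$\Omega=T\oplus E^-\oplus E^+\oplus Z\oplus W^-\oplus W^+,$$
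with coordinates $(\theta_k,\xi_k^-,\xi_k^+,\zeta,w^-,w^+)$. By (6), $x_k$ and $(\theta_k,\zeta)$ have the same kernel.

The past cost $\sum_{l<k}\ell_l$ is invariant under translation by $\Omega_k^+$, so it does not depend on $(\xi_k^+,w^+)$. Likewise, the future cost does not depend on $(\xi_k^-,w^-)$. Integrating $e^{-\ell}$ over $w^-$ and $w^+$ proves (i).

For (ii), repeat the construction of the coordinates with $\Omega_{k+1}^+$ in place of $\Omega_k^+$. ∎

## Appendix B: Proof of Proposition 3

Fix $k\in[\![1,N-1]\!]$ and drop it from $\xi_k^\pm$ and $\theta_k$. The statistic $\xi^-$ vanishes on $\Omega_k^+=\ker h_k$, so it is a function of $h_k$. Similarly, $\xi^+$ vanishes on $\Omega_k^-$, so it is a function of $(x_k,u_k,\dots,u_{N-1})$. By (4) and Lemma 1(i),
$$J(P)-J(\mathsf MP)\ge I_P(\xi^-;\xi^+\mid\theta,\zeta)=\iint\phi\Big(P_{\xi,\zeta},\ \frac{P_{\xi^-,\theta,\zeta}\,P_{\xi^+,\theta,\zeta}}{P_{\theta,\zeta}}\Big)\,d\xi\,d\zeta,$$
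where $0/0:=0$.

The first argument of $\phi$ is $fG_{\xi,\zeta}$. By the factorization in Lemma 1(i), the second is $a_\zeta(\xi^-,\theta)\,b_\zeta(\xi^+,\theta)\,G_{\xi,\zeta}$ for some nonnegative functions $a_\zeta,b_\zeta$. We use the homogeneity of $\phi$, restrict the integral to $\xi\in K$ and $\|\zeta\|\le1$, and apply (2). This gives
$$J(P)-J(\mathsf MP)\ge e^{-cr^2}\int_{\|\zeta\|\le1}\int\phi(g,\ a_\zeta b_\zeta\mathbf 1_K)\,d\xi\,d\zeta.\tag{11}$$

Fix $\zeta$, and let $M'$ be the integral of $g':=a_\zeta b_\zeta\mathbf 1_K$. If $M'=0$, the inner integral in (11) is infinite. The same holds if $M'=\infty$, because $\phi(s,t)\ge t/2-s\log2$. Otherwise, the inner integral equals
$$M\,D(g/M\,\|\,g'/M')+\phi(M,M').$$
Since $K$ is a cube, $\xi^-$ and $\xi^+$ are conditionally independent given $\theta$ under $g'/M'$. The chain rule therefore yields
$$D(g/M\,\|\,g'/M')\ge I_{g/M}(\xi^-;\xi^+\mid\theta)\ge I_{g/M}(\xi^-;\beta_k\mid\theta).$$
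This bound does not depend on $\zeta$. Substituting it into (11) and summing over $k$ completes the proof. ∎

## Appendix C: Proof of Proposition 4

Let $\rho_0(s_0)$ be the density of $s_0$ under $g/M$. For $k\ge1$, let $\rho_k(\beta_k|\theta_k)$ be the conditional density under $g/M$, chosen to be supported in $\{\|\beta_k\|_\infty\le r\}$ for every $\theta_k$. The function $\bar g:=M\prod_{k=0}^{N-1}\rho_k$ has integral $M$ and vanishes outside $K$. The chain rule along the list $s_0,\beta_1,\dots,\beta_{N-1}$ gives
$$\int\phi(g,\bar g)\,d\xi=\mathcal I_r(P).\tag{12}$$

Let $\gamma_0$ be the standard Gaussian density of $s_0$, and $\gamma_k$ that of $\beta_k$ for $k\ge1$. For $\eta\in(0,1]$, define
$$F:=M\prod_{k=0}^{N-1}F_k,\qquad F_k:=\rho_k+\eta\gamma_k.$$
Each $F_k$ is a function of $s_k$. We have $F\ge\bar g$, and
$$\int(F-\bar g)\,d\xi=M\big((1+\eta)^N-1\big),\qquad-\log F\le N\log(1/\eta)+c(1+\|y\|^2).\tag{13}$$

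Each $\log F_k$ is integrable under $P$. Its negative part has quadratic growth. For the positive part with $k\ge1$, write
$$\log F_k=\log\frac{F_k}{P(\beta_k|\theta_k)}+\log P(\beta_k|\theta_k).$$
The ratio has mean at most $1+\eta$. The last term is integrable because $\log P_v$ is integrable for $v=s_k,\theta_k$, by (2) and $D(P_v\|G_v)<\infty$. For $k=0$, use $P_{s_0}$ in place of the conditional density.

Since $P$ and $P^\infty$ give each $s_k$ the same law, it follows that $\mathbb E_{P^\infty}\log F=\mathbb E_P\log F$. The Gibbs variational inequality and $\log t\le t-1$ now give
$$D(P^\infty\|G)\ge\mathbb E_P\log F+1-\int FG_y\,d\xi.$$
As $D(P\|G)=\mathbb E_P\log f$, we obtain
$$J(P)-J(P^\infty)\le\int\phi(f,F)\,G_y\,d\xi.$$

On $K$, we have $\phi(f,F)\le\phi(g,\bar g)+F-\bar g$ because $F\ge\bar g$. Outside $K$, we have $\phi(f,F)\le f\log(f/F)+F-\bar g$ because $\bar g=0$. By (2), (12), and (13),
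$$J(P)-J(P^\infty)\le c\,\mathcal I_r(P)+\eta e^{cr^2}+\mathbb E_P\big[\mathbf 1_{K^{\mathsf c}}\big(\log f+N\log(1/\eta)+c(1+\|y\|^2)\big)\big].$$

If $\delta(r)=0$, the expectation vanishes, and we let $\eta\searrow0$. Otherwise, choose $\eta$ so that $\eta e^{cr^2}=e^{-r^2}$. Then $\log(1/\eta)\le cr^2$, and $1\le r\le\|y\|$ outside $K$. This proves the claim. ∎

## Appendix D: Proof of Proposition 5

For a random variable $X$ and $\delta\in(0,1]$, define
$$[X]_\delta:=\inf_{a\ge0}\big\{a\delta+\mathbb E(X-a)^+\big\}.$$
This quantity depends only on the law of $X$. It is monotone, subadditive, and positively homogeneous, and it has the following properties.

- $\mathbb E[X\mathbf 1_E]\le[X]_\delta$ whenever $E$ has probability at most $\delta$.
- $[X]_\delta\to0$ as $\delta\searrow0$ if $X^+$ is integrable.
- If $\mathbb Ee^X\le1$, then Markov's inequality and the choice $a=\log(1/\delta)$ give
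$$[X]_\delta\le\delta\log(e/\delta).\tag{14}$$

Let $P:=P^{j-1}$ and $\Lambda_v:=P_v/G_v$. Define
$$\Psi(\delta):=\delta\log(e/\delta)+\sum_i\big[\|y_i\|^2\big]_\delta+\sum_k[\log\Lambda_{s_k}]_\delta.$$
By Proposition 2, $\Psi$ does not depend on $j$. It tends to zero because all the variables in it are integrable. The asserted bound for $\|y\|^2$ is immediate. We prove the bound for $\log f^j$ in three steps.

*Step 1: the trajectory.* By (1) and (2),
$$\mathbb E_G\big[e^{c_1\|\omega\|^2/2}\mid y\big]\le e^{c(1+\|y\|^2)}.$$
Since $P$ is a bridge mixture, (14) applies under $P$ to $c_1\|\omega\|^2/2-c(1+\|y\|^2)$. Hence $[1+\|\omega\|^2]_\delta\le c\Psi(\delta)$ under $P$.

*Step 2: one transition.* By Lemma 1(ii),
$$\log\Lambda_{z_k}=\log\Lambda_{s_k}+\log\frac{P(\zeta'|s_k)}{G(\zeta'|y)}+\log\frac{G(\zeta'|y)}{G(\zeta'|s_k)}.$$
Under $P$, the conditional density of $\zeta'$ given $y$ is $G(\zeta'|y)$. So the first ratio has mean one, and (14) applies to its logarithm. The last term is at most $c(1+\|\omega\|^2)$ by (2). With Step 1, this gives $[\log\Lambda_{z_k}]_\delta\le c\Psi(\delta)$.

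Also $\mathbb E_P[1/\Lambda_{x_k}]\le1$, so $[-\log\Lambda_{x_k}]_\delta\le\Psi(\delta)$.

*Step 3: the fitted policy.* Both $\mathsf MP$ and $G$ are generated by current state feedback policies. Thus, $\mathsf MP$-almost surely,
$$\log f^j=\sum_{k=0}^{N-1}\log\Lambda_{z_k}-\sum_{k=1}^{N-1}\log\Lambda_{x_k}+\log\frac{f^jG}{\mathsf MP}.$$
Each term in the two sums has the same law under $\mathsf MP$ as under $P$. The last ratio has mean at most one under $\mathsf MP$. By Step 2 and (14), $[\log f^j]_\delta\le c\Psi(\delta)$ under $\mathsf MP$. The same holds under $P^j$, which gives $y$ the same law.

Finally, suppose that $P^0_y$ is bounded by a multiple of a Gaussian density. Then each $P^0_{s_k}$ is bounded, so (2) bounds $\log\Lambda_{s_k}$ above by a multiple of $1+\|y\|^2$. Since $\mathbb E_{P^0}e^{a\|y\|^2}<\infty$ for some $a>0$, (14) gives $\Psi(\delta)=O(\delta\log(e/\delta))$. ∎

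## References

[1] K. Ito and K. Kashima, "Maximum entropy density control of discrete-time linear systems with quadratic cost," arXiv:2309.10662, 2023.

[2] K. Ito and K. Kashima, "Control realization of Schrödinger bridges over discrete-time nonlinear systems via maximum-entropy distribution steering," arXiv:2610.17965, 2026.

[3] S. Peluchetti, "Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling," *J. Mach. Learn. Res.*, vol. 24, 2023.

[4] Y. Shi, V. De Bortoli, A. Campbell, and A. Doucet, "Diffusion Schrödinger bridge matching," in *Proc. NeurIPS*, 2023.

[5] B. Jamison, "Reciprocal processes," *Z. Wahrsch. Verw. Gebiete*, vol. 30, 1974.

[6] C. Léonard, S. Rœlly, and J.-C. Zambrini, "Reciprocal processes. A measure-theoretical point of view," *Probab. Surveys*, vol. 11, 2014.

[7] N. Gushchin, D. Selikhanovych, S. Kholkin, E. Burnaev, and A. Korotin, "Adversarial Schrödinger bridge matching," in *Proc. NeurIPS*, 2024.

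[8] G. Ksenofontov and A. Korotin, "Categorical Schrödinger bridge matching," in *Proc. ICML*, 2025.

[9] K. Sokolov and A. Korotin, "Exponential convergence rate for iterative Markovian fitting," arXiv:2508.02770, 2025.

[10] M. Gentiloni Silveri, G. Conforti, and A. Durmus, "Exponential convergence guarantees for iterative Markovian fitting," arXiv:2510.20871, 2025.

[11] M. Noble, M. Scheid, Y. Janati, E. Moulines, and A. Durmus, "Twisted Schrödinger bridge matching," arXiv:2607.16987, 2026.

[12] Y. Mei, M. Al-Jarrah, A. Taghvaei, and Y. Chen, "Flow matching for stochastic linear control systems," arXiv:2412.00617, 2024.

[13] P. Theodoropoulos, A. D. Saravanos, E. A. Theodorou, and G.-H. Liu, "Momentum multi-marginal Schrödinger bridge matching," 2025.

[14] R. Holley and D. Stroock, "Logarithmic Sobolev inequalities and stochastic Ising models," *J. Stat. Phys.*, vol. 46, 1987.

[15] G. D. Forney and M. D. Trott, "The dynamics of group codes: State spaces, trellis diagrams, and canonical encoders," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

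[16] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.
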